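# ITERATIVE SOLUTION OF GENERAL LINEAR SYSTEMS WITHOUT INNER PRODUCTS OR EIGENVALUE ESTIMATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the parallel solution of a nonsingular system $Ax=c$ when the only communication allowed is multiplication by $A$. The matrix is arbitrary, apart from the normalization $\|A\|\le 1$. We give a randomized algorithm that uses no inner products or other global reductions, no transpose, and no eigenvalue estimates. It multiplies $A$ by a block of $O(\log^2(1/\delta)\log t)$ vectors $t$ times. With probability $1-\eta$, the error in any given component then meets the standard $\delta$-pseudospectral bound for $t$ steps of GMRES, up to a factor $(t/(\delta\eta))^{O(\log^2(1/\delta))}$. For sparse $A$, only the part of the matrix within distance $t$ of that component matters. No componentwise method with fixed starting vectors has such a guarantee. The result is theoretical: local arithmetic, including root finding, is exact, and the products are needed to high precision.

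## 1. Introduction.

Our subject is the system

$$Ax=c, \tag{1.1}$$

where $A$ is a nonsingular complex matrix of order $n\ge2$, scaled so that $\|A\|\le 1$. Unmarked norms are Euclidean and logarithms are natural.

Fast iterations for (1.1) usually require either a region enclosing the eigenvalues, as Chebyshev iteration does, or inner products, as conjugate gradients and GMRES do. The region is seldom known, and an inner product involves every processor. Heller, Stevenson and Traub [1974] showed that both can be avoided for a class of tridiagonal systems. In their Accelerated Parallel Gauss algorithm (APG), each row derives its own coefficients from nearby rows. The resulting rate is comparable to that of optimal Chebyshev iteration, and APG also solves nonsymmetric test problems on which their Chebyshev iteration diverged. However, APG rests on a triangular factorization, so on more general matrices it incurs fill-in.

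We show that both requirements can be avoided for every matrix, without a factorization. Let $\mathcal P_t$ denote the polynomials of degree at most $t$, and put

$$\Lambda_\delta(A)=\{z:\sigma_{\min}(A-zI)\le\delta\},\qquad
E_t(A,\delta)=\min_{p\in\mathcal P_t,\ p(0)=1}\ \max_{z\in\Lambda_\delta(A)}|p(z)| .$$

Up to the factor $\operatorname{length}(\partial\Lambda_\delta)/(2\pi\delta)$, the number $E_t$ is the pseudospectral bound for GMRES (Trefethen [1990]). It is also a lower bound for $\max_{\|\Delta\|\le\delta}\|p(A+\Delta)\|$ whenever $p\in\mathcal P_t$ and $p(0)=1$, because every point of $\Lambda_\delta(A)$ is an eigenvalue of such a perturbed matrix.

Our algorithm applies $A$ repeatedly, $t$ times, to $c$ and to $s$ random vectors. It then computes an approximation $\hat x_j$ from the $j$-th components of these products alone. Its only settings are the budgets $t$ and $s$. Theorem 3.1 shows that, for $t\ge2$, $0<\delta\le 1/2$ and $s\ge C\log^2(1/\delta)\log t$ with $C$ an absolute constant,

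$$|\hat x_j-x_j|\le \Big(\frac{ts}{\delta\eta}\Big)^{O(\log^2(1/\delta))}E_t(A,\delta)\,\|x\| \tag{1.2}$$

with probability at least $1-\eta$. Thus all global reductions can be removed at the price of a polylogarithmic factor in the number of products, measured against the pseudospectral bound. The bound also has a local form, by which the algorithm converges geometrically on some systems where GMRES stagnates. Section 6.4 discusses the assumptions on arithmetic.

Earlier methods give up one or the other of the two goals. Chebyshev iteration (Golub and Varga [1961]) and its extension to several intervals (Ballew and Trogdon [2023]) need an enclosure of the spectrum. Adaptive and hybrid methods (Manteuffel [1978]; Nachtigal, Reichel and Trefethen [1992]) obtain their polynomials from inner products. The methods of Chronopoulos and Gear [1989] group inner products together. The inner-product-free methods of Sadok [1999] and Sabaté Landman, Brown, Chung and Nagy [2025] still distribute common coefficients to all components.

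Three earlier ideas are closer to ours. The epsilon algorithm of Wynn [1956] can be applied to each component separately, but we know of no bound like (1.2) for it on general matrices. Segarra, Marques and Ribeiro [2017] use a different polynomial in each row, designed from knowledge of the matrix. Finally, the sketched least squares problem of Nakatsukasa and Tropp [2024] could be solved in each row. That takes more than $t$ random vectors, and so more than $t^2$ products. To our knowledge, (1.2) is the first bound of its kind with no global reduction and nearly linearly many products.

Section Two develops the algorithm and Section Three analyzes it. Section Four gives a local termination test and other variations. Section Five shows that the random vectors cannot be replaced by fixed ones. Section Six contains operation counts and comparisons.

## 2. A New Algorithm.

We begin informally. Fix a row $j$, and for a polynomial $f$ let

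$$N(f)=\|e_j^Tf(A)\| .$$

If $p(z)=1-zq(z)$, then $x_j-(q(A)c)_j=e_j^Tp(A)x$. Row $j$ therefore wants a polynomial $f$ for which $|f(0)|/N(f)$ is large. It need not agree with the other rows on the choice.

First, row $j$ can estimate $N$. If $g$ is a standard complex Gaussian vector, then $(f(A)g)_j$ is distributed as $N(f)$ times a standard complex Gaussian. This number can be formed from $g_j,(Ag)_j,\dots,(A^tg)_j$. One vector gives rough estimates for many polynomials, provided they were chosen independently of it. This is the usual device of random norm estimation (cf. Dixon [1983]).

Second, a polynomial can be improved on a disc by reflecting its zeros out of the disc. This classical operation, division by a Blaschke product, preserves the modulus on the circle, raises it inside, and lowers it outside. If the disc avoids the pseudospectrum, $N$ cannot increase much. We do not know which discs avoid the pseudospectrum. We therefore try a whole family, and divide each result by its estimated norm.

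Third, a random linear combination of the results is, at a typical point, nearly as large as the largest of them. Improvements made on different discs can thus be merged into one polynomial, and the process repeated.

In effect, each row carries out Perron's construction of the Green's function of an unknown region, on all discs at once. The number of rounds is governed by the walk on spheres of Muller [1956]. In the plane this walk comes within $\delta$ of the boundary in $O(\log^2(1/\delta))$ steps (Binder and Braverman [2012]). We prove the version we need in Lemma 3.2.

We now make this precise. Given integers $t\ge2$ and $s\ge1$, put

$$J=\lceil\sqrt s\,\rceil,\qquad \tau=2^{-Jt}.$$

A *finite disc* is an open disc with radius $r\in\{2,1,\tfrac12,\dots,2^{1-J}\}$ and center $a\in\frac r2(\mathbb Z+i\mathbb Z)$, $|a|\le7$. The *exterior disc* is $B_\infty=\{|z|>2\}$.

Let $0\ne h\in\mathcal P_t$. For a finite disc $B$, define $h_B$ by replacing each linear factor $z-y$ of $h$ with $y\in B$ by

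$$\frac{r^2-\overline{(y-a)}\,(z-a)}{r}. \tag{2.1}$$

For $B=B_\infty$, do the same with $a=0$ and $r=2$, and then multiply by $(z/2)^{t-\deg h}$. In both cases $h_B\in\mathcal P_t$. Write $\|f\|_1$ for the sum of the moduli of the coefficients of $f$.

The **Local Root Reflection algorithm (LRR)** has three steps.

1. (Multiply.) Draw independent standard complex Gaussian vectors $g_1,\dots,g_s$. Compute $A^kc$ and $A^kg_m$ for $k\le t$ and $m\le s$.

2. (Reflect, separately for each $j$.) Start with the list $\mathcal L_0=\{1\}$. For $m=1,\dots,s$:

   a. Let $h=\sum_{f\in\mathcal L_{m-1}}\gamma_f f$, with new independent standard complex Gaussians $\gamma_f$.

   b. Take as *candidates* $h$, $h_{B_\infty}$, and $h_B$ for every finite disc $B$ containing a zero of $h$.

   c. For each candidate $f$, let $\nu(f)=|(f(A)g_m)_j|+\tau\|f\|_1$.

   d. Let $\mathcal L_m$ consist of the constant $1$ and all the polynomials $f/\nu(f)$.

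3. (Solve, separately for each $j$.) Choose $f^*\in\mathcal L_s$ with $|f^*(0)|$ largest. Write $f^*(z)/f^*(0)=1-zq(z)$, and set $\hat x_j=(q(A)c)_j$.

Every list contains $1$, so $h\ne0$ almost surely and $|f^*(0)|\ge1$. A point lies in at most 16 finite discs of each radius. Hence each list has at most

$$M=16t(J+1)+3$$

members. Only Step 1 involves communication.

Steps 2 and 3 are carried out exactly. Step 1 need not be. We allow each $(A^kg_m)_j$ an error of modulus at most $\tau$, depending only on $A$ and $g_m$. We allow each $(A^kc)_j$ an error of modulus at most $\tau\|x\|$.

## 3. Analysis of Local Root Reflection.

Give $A$ its directed graph, with an arc from $k$ to $l$ when $A_{kl}\neq0$. A *window* for $j$ is a principal submatrix $A'$ whose index set contains every index reachable from $j$ along at most $t$ arcs. The matrix $A$ itself is always a window. For any window,

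$$\|A'\|\le1,\qquad N(f)=\|e_j^Tf(A')\|\quad\text{for } f\in\mathcal P_t .$$

Throughout this section fix $j$, a window $A'$, and numbers $0<\delta\le\frac12$ and $0<\eta<1$. Put

$$\Gamma=125\log^2(88/\delta),\qquad X=\frac{ts}{\delta\eta},$$

and assume that $s\ge2\Gamma\log t$. Since $t\ge2$, this gives

$$s\ge4600,\qquad M\le ts,\qquad 2^{-J}\le(\delta/88)^9. \tag{3.1}$$

Let $F=\Lambda_{\delta/2}(A')$. This is a nonempty compact subset of $\{|z|\le5/4\}$. Call a disc *admissible* if it is $B_\infty$, or if it is a finite disc of radius greater than $\delta/8$ whose closure misses $F$. For $z\in B$, let $\omega_z^B$ be the harmonic (Poisson) measure on $\partial B$.

### 3.1 The Effect of a Reflection.

**Lemma 3.1.** *Let $B$ be admissible and let $h,u\in\mathcal P_t$ be nonzero. Then $h_B$ has no zero in $B$,*

$$N(h_B)\le\frac5\delta N(h), \tag{3.2}$$

*and for $z\in B$,*

$$\log\Big|\frac{u(z)}{h_B(z)}\Big|\le\int\log\Big|\frac uh\Big|\,d\omega_z^B . \tag{3.3}$$

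*Proof.* The factor (2.1) has modulus $|z-y|$ on $\partial B$. Its zero, if it has one, is the mirror image of $y$ in $\partial B$. So $h_B$ has no zero in $B$, and the rational function $\varphi=h_B/h$ has modulus one on $\partial B$.

Suppose $B$ is finite. The poles of $\varphi$ lie in $B$, we have $|\varphi(\infty)|\le1$, and the eigenvalues of $A'$ lie outside $\overline B$. By Cauchy's formula,

$$\varphi(A')=\varphi(\infty)I-\frac1{2\pi i}\oint_{\partial B}\varphi(\zeta)(\zeta I-A')^{-1}d\zeta .$$

The resolvent has norm at most $2/\delta$ on $\partial B$. Thus $\|\varphi(A')\|\le1+2r/\delta\le5/\delta$. If $B=B_\infty$, then $\varphi$ is analytic on $|z|\le2$, and Cauchy's formula on $|z|=2$ gives $\|\varphi(A')\|\le2$. In both cases $h_B(A')=h(A')\varphi(A')$, which proves (3.2).

For finite $B$ and $y\notin B$, the function $\log|z-y|$ is the Poisson integral of its boundary values, even when $y\in\partial B$. The same is therefore true of $\log|h_B|$, whose boundary values are those of $\log|h|$. Since $\log|u|$ is subharmonic, (3.3) follows.

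For $B_\infty$, apply this argument to $z^tu(1/z)$ and $z^th_B(1/z)$ on $|z|<\frac12$. The second polynomial has no zero there, because $h_B$ has degree exactly $t$ and no zero in $B_\infty$. ∎

### 3.2 A Walk on Circles.

Let $\Omega=\{|z|\le9\}$ and $d(z)=\operatorname{dist}(z,F)$. Call $z\in\Omega$ *terminal* if $d(z)\le\delta/2$. Terminal points lie in $\Lambda_\delta(A')$, since $\sigma_{\min}(A'-zI)$ is 1-Lipschitz in $z$.

To each nonterminal $z\in\Omega$ we assign an admissible disc $B(z)$. If $|z|>6$, take $B_\infty$. If $|z|\le6$, let $r$ be the power of two with

$$d(z)/4<r\le d(z)/2,$$

and take a lattice center $a$ with $|a-z|\le r/2$. Here $d(z)\le29/4$, so $\delta/8<r\le2$ and $|a|\le7$. By (3.1) this is one of our finite discs. Its closure lies within $3d(z)/4$ of $z$, so its distance from $F$ exceeds $\delta/8$.

Write $\omega_z$ for $\omega_z^{B(z)}$. In both cases:

- the circle $\partial B(z)$ lies in $\Omega$;
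- every point outside $B(z)$ is at distance at least $\delta/16$ from $z$;
- the density of $\omega_z$ with respect to normalized arc length lies between $1/3$ and $3$.

**Lemma 3.2.** *There is a continuous function $\Phi:\Omega\to[0,\Gamma]$ such that, for every nonterminal $z$,*

$$\int\Phi\,d\omega_z\le\Phi(z)-1 .$$

*Proof.* Let

$$\Psi(z)=\log^2\frac{11}{\max(d(z),\delta/8)},\qquad \Phi=\Gamma-125\Psi .$$

All distances between $\Omega$ and $F$ are less than 11, so $0\le\Phi\le\Gamma$. We must show that $\int\Psi\,d\omega_z\ge\Psi(z)+1/125$.

If $|z|>6$, then $d(z)\ge19/4$, while $d\le13/4$ on $\partial B_\infty$. The gain is at least $\log^2(44/13)-\log^2(44/19)>1/2$.

If $|z|\le6$, let $w\in F$ be nearest to $z$, and put $H(\zeta)=\log(11/|\zeta-w|)$. This function is positive and harmonic on the closed disc. We have $\Psi(z)=H(z)^2$, and $\Psi\ge H^2$ on the circle. Hence

$$\int\Psi\,d\omega_z-\Psi(z)\ \ge\ \int(H-H(z))^2d\omega_z\ \ge\ \frac13\int_0^{2\pi}\big(H(a+re^{i\alpha})-H(z)\big)^2\frac{d\alpha}{2\pi}.$$

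On the circle,

$$H(a+re^{i\alpha})=H(a)+\operatorname{Re}\sum_{k\ge1}\frac1k\Big(\frac{re^{i\alpha}}{w-a}\Big)^k .$$

By orthogonality, the last integral is at least $r^2/(2|w-a|^2)$. Since $|w-a|\le d(z)+r/2<9r/2$, the gain is at least $2/243>1/125$. ∎

### 3.3 One Round of the Algorithm.

The progress of Step 2 is measured by

$$W_m(z)=\Big(\sum_{f\in\mathcal L_m}|f(z)|^2\Big)^{1/2}\ge1 .$$

Put $\rho=X^{-3}$. The next lemma contains all the probability needed for the main theorem.

**Lemma 3.3.** *With probability at least $1-\eta$, the following hold in every round $m$.*

*(i) $N(h)^2\le\rho^{-2}\sum_{f\in\mathcal L_{m-1}}N(f)^2$.*

*(ii) On the boundary of every admissible disc, the mean of $W_{m-1}/|h|$ with respect to arc length is at most $2/\rho$.*

*(iii) Every candidate $f$ satisfies $\rho N(f)\le|e_j^Tf(A)g_m|\le N(f)/\rho$.*

*Proof.* A standard complex Gaussian $\xi$ satisfies

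$$\mathbb E|\xi|^{-1}=\sqrt\pi,\qquad \Pr(|\xi|<\rho)\le\rho^2,\qquad \Pr(|\xi|>1/\rho)\le\rho^2 .$$

Condition on $\mathcal L_{m-1}$. Then $\mathbb E\,N(h)^2=\sum N(f)^2$, so (i) fails with probability at most $\rho^2$.

For each $\zeta$, the ratio $h(\zeta)/W_{m-1}(\zeta)$ is distributed as $\xi$. By Fubini's theorem and Markov's inequality, (ii) fails for a given disc with probability at most $\rho$. There are at most $(30/r)^2$ finite discs of radius $r$. Summing over $r>\delta/8$ shows that there are at most $10^5/\delta^2\le X^2$ admissible discs.

The candidates of round $m$ are independent of $g_m$. Conditioning on them, we see that (iii) fails with probability at most $2M\rho^2$.

The total failure probability is at most

$$s(\rho^2+X^2\rho+2M\rho^2)\le 2s/X\le\eta. \qquad ∎$$

For the rest of this section, assume that (i)–(iii) hold. Allowing for the errors in Step 1, every candidate satisfies

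$$\rho N(f)\le\nu(f)\le N(f)/\rho+2\tau\|f\|_1. \tag{3.4}$$

Also $\nu(f)\ge\tau\|f\|_1$ and $N(1)=1$. Every member $f$ of every list therefore satisfies

$$N(f)\le1/\rho,\qquad\|f\|_1\le1/\tau. \tag{3.5}$$

Now take any nonzero $u\in\mathcal P_t$ with $|u|\le1$ on $\Lambda_\delta(A')$. That set contains the disc of radius $\delta$ about an eigenvalue $\lambda$, and $|\lambda|\le1$. The maximum principle for $u(z)/(z-\lambda)^t$ outside this disc gives

$$|u|\le(10/\delta)^t\quad\text{on }\Omega. \tag{3.6}$$

The amount by which the $m$-th list falls short of $u$ is

$$D_m(z)=\log\frac{|u(z)|}{W_m(z)} .$$

**Lemma 3.4.** *At terminal points, $D_m\le0$. At nonterminal points, for $m\ge1$,*

$$D_m(z)\le\max\Big(0,\ \int D_{m-1}\,d\omega_z+14\log X\Big).$$

*Proof.* At a terminal point, $|u|\le1\le W_m$.

Let $z$ be nonterminal and $B=B(z)$. The polynomial $h_B$ is a candidate, since it equals $h$ when $B$ is a finite disc containing no zero of $h$. Thus

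$$W_m(z)\ge|h_B(z)|/\nu(h_B).$$

By (i) and (3.5), $N(h)\le\sqrt M/\rho^2$. Using (3.2), (3.4) and $10\sqrt M/\delta\le X$, we get

$$\nu(h_B)\le\frac{5\sqrt M}{\delta\rho^3}+2\tau\|h_B\|_1\le\max\big(X^{10},\ 4\tau\|h_B\|_1\big).$$

Suppose first that $\nu(h_B)\le X^{10}$. By (3.3),

$$D_m(z)\le\int D_{m-1}\,d\omega_z+\int\log\frac{W_{m-1}}{|h|}\,d\omega_z+10\log X .$$

By Jensen's inequality, (ii), and the bound 3 on the density of $\omega_z$, the second integral is at most $\log(6/\rho)\le4\log X$. This gives the claim.

Suppose instead that $\nu(h_B)\le4\tau\|h_B\|_1$. Each zero $y$ of $h_B$ lies outside $B$, so $|z-y|\ge\delta/16$ and

$$1+|y|\le10+|z-y|\le(161/\delta)|z-y| .$$

The norm $\|\cdot\|_1$ is submultiplicative, so $\|h_B\|_1\le(161/\delta)^t|h_B(z)|$. By (3.1), $4\tau\le(\delta^2/1610)^t$. Therefore $W_m(z)\ge(10/\delta)^t$, and (3.6) gives $D_m(z)\le0$. ∎

### 3.4 A Priori Bounds.

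**Lemma 3.5.** *For every $u\in\mathcal P_t$ and every $z\in\Omega$,*

$$|u(z)|\le X^{14\Gamma+2}\,W_s(z)\max_{\Lambda_\delta(A')}|u| .$$

*Proof.* We may assume that the maximum is 1. Put $L=14\log X$, $V=t\log(10/\delta)$ and $\theta=1-1/(2\Gamma)$. We show by induction that

$$D_m\le L\Phi+V\theta^m(1+\Phi/\Gamma)\quad\text{on }\Omega. \tag{3.7}$$

For $m=0$ this follows from (3.6). The right side of (3.7) is nonnegative, so only the second entry of the maximum in Lemma 3.4 needs attention. At a nonterminal $z$, the induction hypothesis and Lemma 3.2 give

$$\int D_{m-1}\,d\omega_z+L\le L\Phi(z)+V\theta^{m-1}\Big(1+\frac{\Phi(z)}\Gamma-\frac1\Gamma\Big).$$

Since $1+\Phi/\Gamma\le2$, the last parenthesis is at most $\theta(1+\Phi(z)/\Gamma)$. This proves (3.7).

Finally, $\theta^s\le e^{-s/(2\Gamma)}\le1/t$. Hence $D_s\le L\Gamma+2\log(10/\delta)\le(14\Gamma+2)\log X$. ∎

We can now state the main result.

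**Theorem 3.1.** *Let $A$ be nonsingular with $\|A\|\le1$. Let $t\ge2$, $0<\delta\le\frac12$ and $0<\eta<1$, and suppose that*

$$s\ge2\Gamma\log t,\qquad\text{where }\Gamma=125\log^2(88/\delta).$$

*Fix an index $j$ and a window $A'$ for $j$, for example $A'=A$. In the arithmetic of Section Two, with probability at least $1-\eta$, LRR satisfies*

$$|\hat x_j-x_j|\le K\,E_t(A',\delta)\,\|x\|,\qquad K=\Big(\frac{ts}{\delta\eta}\Big)^{15\Gamma},$$

*simultaneously for all right hand sides $c$.*

*Proof.* The event of Lemma 3.3 does not involve $c$. Apply Lemma 3.5 at $z=0$ to a polynomial attaining $E_t(A',\delta)$. Since $W_s(0)\le\sqrt M\,|f^*(0)|$, we get

$$1/|f^*(0)|\le X^{14\Gamma+3}E_t(A',\delta).$$

With exact values of $(A^kc)_j$, the error is $e_j^Tf^*(A)x/f^*(0)$. Errors in those values add at most $\tau\|x\|\,\|f^*\|_1/|f^*(0)|$. By (3.5),

$$|\hat x_j-x_j|\le\frac{X^3+1}{|f^*(0)|}\,\|x\|\le X^{14\Gamma+7}E_t(A',\delta)\,\|x\| ,$$

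and $14\Gamma+7\le15\Gamma$. ∎

Neither $\delta$ nor $A'$ is an input to LRR. The theorem may therefore be applied with whichever allowed pair gives the best bound.

**Corollary 3.1.** *Let $A$ and $\delta$ be as above, and suppose $E_{t_0}(A,\delta)\le\varepsilon\le\frac12$. Put $\ell=\log^2(1/\delta)\log(nt_0/\delta)$. There are budgets $t=O(t_0\ell)$ and $s=O(\ell)$ for which, with probability at least $1-1/n$, LRR gives $\|\hat x-x\|\le\varepsilon\|x\|$ for every $c$.*

*Proof.* Take $t=(k+1)t_0$, $s=\lceil2\Gamma\log t\rceil$ and $\eta=n^{-2}$. Raising the optimal polynomial to the power $k+1$ gives $E_t\le2^{-k}\varepsilon$. By a union bound over $j$, the relative error is at most $\sqrt n\,K2^{-k}\varepsilon$. Now

$$\log(\sqrt n\,K)=O\big(\ell+\log^2(1/\delta)\log(k+1)\big).$$

Thus $2^k\ge\sqrt n\,K$ when $k=\lceil C\ell\rceil$ and $C$ is a sufficiently large absolute constant. ∎

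## 4. Variations of LRR.

### 4.1 A Local Termination Test.

Heller, Stevenson and Traub point out that convergence tests are themselves costly on a vector machine. In LRR each row obtains an error bound with no further communication.

**Proposition 4.1.** *Let $A$ be any nonsingular matrix, let $t\ge2$ and $s\ge1$ be arbitrary, and let the products $A^kc$ be exact. For each $j$, with probability at least $1-\eta$,*

$$|\hat x_j-x_j|\le\frac{\sqrt{M/\eta}}{|f^*(0)|}\,\|x\| .$$

*Proof.* A candidate $f$ of the last round has $\nu(f)<\sqrt{\eta/M}\,N(f)$ with probability at most $\eta/M$. If no candidate does, every member of $\mathcal L_s$ has $N\le\sqrt{M/\eta}$. ∎

### 4.2 Other Variations.

Step 2 does not involve $c$. Like the factorization stage of APG, it is done once for a given matrix. Each further right hand side costs $t-1$ products with a single vector and $O(t)$ operations per row.

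The same lists solve shifted systems $(A-z_0I)x=c$. In Step 3, maximize $|f(z_0)|$ instead, and write $f^*(z)/f^*(z_0)=1-(z-z_0)q(z)$. Lemma 3.5 holds throughout $\Omega$. The proof of Theorem 3.1 therefore gives the bound $K\,E_t(A'-z_0I,\delta)\|x\|$, on the same event, for all $|z_0|\le9$ that are not eigenvalues of $A$.

The normalization $\|A\|\le1$ needs only a crude upper bound. Indeed $E_t(A/\beta,\delta/\beta)=E_t(A,\delta)$, so overestimating the norm by a factor $\beta$ only replaces $\delta$ by $\delta/\beta$ in $s$ and $K$.

## 5. The Need for Random Vectors.

Consider any method that chooses starting vectors $g_1,\dots,g_s$ deterministically, perhaps depending on $c$ but not on $A$. Suppose it then computes $\hat x_j$ by an arbitrary rule from the numbers $(A^kc)_j$ and $(A^kg_m)_j$, $k\le t$. Fixed polynomial iterations and componentwise extrapolation of them are of this kind. Every such method fails on some perfectly conditioned matrix for which $E_t$ decays geometrically.

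**Theorem 5.1.** *Let $n\ge10$, $t\le n$ and $s+1\le n/4$, and fix vectors $c\ne0,g_1,\dots,g_s$. There are an index $j$ and unitary matrices $A_+$ and $A_-$ such that:*

*(i) $E_k(A_\pm,1/20)\le0.96^{\lfloor k/2\rfloor}$ for all $k$;*

*(ii) the numbers $(A_\pm^kc)_j$ and $(A_\pm^kg_m)_j$, $0\le k\le t$, are the same for both signs;*

*(iii) the $j$-th components of $A_+^{-1}c$ and $A_-^{-1}c$ differ by $\|c\|/2$.*

*Hence every method of the above kind has $|\hat x_j-x_j|\ge\|x\|/4$ for one of the two matrices.*

*Proof.* Let $G$ be the span of $c,g_1,\dots,g_s$. The squared lengths of the projections of $e_1,\dots,e_n$ on $G$ sum to $\dim G\le n/4$. Choose $j$ so that the projection $e_G$ of $e_j$ has length at most $\frac12$.

Let $R$ be even with $t+2\le R\le t+3$, and let $\zeta_l=e^{2\pi il/R}$. Writing $[\zeta]$ for a unit mass at $\zeta$, define

$$\mu_+=\frac1R\sum_{0\le l<R/2}\zeta_l[\zeta_l]-\mu_0[1],\qquad
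\mu_-=-\frac1R\sum_{R/2\le l<R}\zeta_l[\zeta_l]-\mu_0[1],$$

where $\mu_0=R^{-1}\sum_{0\le l<R/2}\zeta_l$. These measures are carried by the closed upper and lower unit semicircles. Each has total mass zero and total variation at most one. Moreover,

$$\int\zeta^k\,d(\mu_+-\mu_-)=\frac1R\sum_{l=0}^{R-1}\zeta_l^{k+1}=
\begin{cases}0,&0\le k\le t,\\ 1,&k=-1.\end{cases} \tag{5.1}$$

Let $\mu$ be either measure, and let $\zeta$ range over the points in its definition. Their number is at most $R/2+1\le3n/4\le\dim G^\perp$. Put

$$a_\zeta=\overline{\mu(\{\zeta\})}\,\frac{c}{2\|c\|}+\begin{cases}e_G,&\zeta=1,\\0,&\zeta\ne1.\end{cases}$$

Then $\sum a_\zeta=e_G$ and $\sum\|a_\zeta\|\le1$. Choose $\beta_\zeta\ge\|a_\zeta\|$ with $\sum\beta_\zeta=1$. For any scalars $y_\zeta$,

$$\Big\|\sum y_\zeta a_\zeta\Big\|^2\le\Big(\sum\beta_\zeta|y_\zeta|\Big)^2\le\sum\beta_\zeta|y_\zeta|^2 .$$

So $\operatorname{diag}(\beta_\zeta)$ minus the Gram matrix of the $a_\zeta$ is positive semidefinite. It is therefore the Gram matrix of some vectors $b_\zeta\in G^\perp$. These satisfy $\|\sum b_\zeta\|^2=1-\|e_G\|^2$. After a unitary transformation of $G^\perp$, we may assume that $\sum b_\zeta=e_j-e_G$.

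The vectors $v_\zeta=a_\zeta+b_\zeta$ are mutually orthogonal and sum to $e_j$. Let $A$ multiply $v_\zeta$ by $\zeta$, and act as the identity on the orthogonal complement of these vectors. Then $A$ is unitary. For $g\in G$ and every integer $k$,

$$(A^kg)_j=\sum_\zeta\zeta^k v_\zeta^*g=e_G^*g+\frac{c^*g}{2\|c\|}\int\zeta^k\,d\mu .$$

Call the two matrices so obtained $A_+$ and $A_-$. Now (5.1) gives (ii) and (iii).

For (i), put $w=\mp iz$ and $p=1-w/2+w^2/4$. At an eigenvalue of $A_\pm$ we have $|w|=1$ and $y=\operatorname{Re}w\in[0,1]$, so

$$|p|^2=y^2-\tfrac54y+\tfrac{13}{16}\le\tfrac{13}{16}.$$

Since $A_\pm$ is normal, $\Lambda_{1/20}(A_\pm)$ is the $\frac1{20}$-neighborhood of its spectrum. There $|p'|\le1.025$, and hence $|p|<0.96$. Powers of $p$ give (i). ∎

On the same two matrices, LRR with $O(\log t)$ random vectors has error at most $(t/\eta)^{O(1)}0.96^{t/2}\|x\|$ in component $j$, with probability at least $1-\eta$.

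## 6. Comparison of Methods.

### 6.1 Operation Counts.

Step 1 consists of $t$ block products, that is, $t(s+1)$ products with single vectors. In each round of Step 2, a row finds the zeros of one polynomial of degree at most $t$. It then makes $O(tJ)$ replacements of the form (2.1), each costing $O(t)$ operations. The remaining work in the round is $O(Mt)$.

A row therefore uses $s$ root findings and $O(t^2s^{3/2})$ other operations. GMRES (Saad and Schultz [1986]) spends order $t^2$ operations per row on orthogonalization. Apart from root finding, the counts differ by a polylogarithmic factor when $s$ is as small as Theorem 3.1 allows.

### 6.2 A Model Problem.

Suppose $A$ is normal, with eigenvalues on a segment $[z_0-\beta,z_0+\beta]$ in the unit disc, where $\beta\ne0$ and the segment misses the origin. After scaling, this covers the constant-coefficient test problems of Heller, Stevenson and Traub with $a=b$, where the segment is real. It also covers their problem with $a=-b$, where the segment is vertical.

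Take $\delta=|\beta|/(2t^2)$, and let $T_t$ be the Chebyshev polynomial. For $z\in\Lambda_\delta(A)$, the point $w=(z_0-z)/\beta$ lies within the ellipse with foci $\pm1$ and major semiaxis $1+1/(2t^2)\le\cosh(1/t)$. There $|T_t(w)|\le\cosh1<2$. Hence

$$E_t(A,\delta)\le\frac{2}{|T_t(z_0/\beta)|}.$$

For fixed $\beta$ and $\eta$, Theorem 3.1 applies with $s=O(\log^3t)$ and $K=\exp O(\log^3t)$. Thus LRR attains the optimal Chebyshev convergence factor for the segment, uniformly in $n$, without being told where the segment lies.

### 6.3 Comparison to a Common Polynomial.

A method that uses one polynomial for all rows must make it small on the whole spectrum. LRR needs this only one window at a time.

For example, let $n$ be even and let $A=A_1\oplus A_2$. Take the blocks to be unitary, with eigenvalues $e^{2\pi il/n}$ for $0\le l<n/2$ and for $n/2\le l<n$ respectively. Let $c$ have components of equal modulus in an orthonormal eigenbasis. For $\deg p<n$,

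$$\|p(A)c\|^2=\frac{\|c\|^2}{n}\sum_l|p(e^{2\pi il/n})|^2\ge|p(0)|^2\|c\|^2 .$$

So GMRES started from zero makes no progress for $n-1$ steps.

Each block, however, is a window for its own rows, and obeys the bound in Theorem 5.1(i). By Theorem 3.1, with probability at least $1-1/n$, LRR reaches relative error $\varepsilon$ in $O(\log(n/\varepsilon))$ block products. It is not told that the matrix splits.

### 6.4 Computational Considerations.

Theorem 3.1 concerns the information and communication needed for fast convergence. Its constants are far too large for practical use, and we report no numerical experiments. The comparison is with the pseudospectral bound. On a particular matrix and right hand side, GMRES may do much better than that bound.

We have treated the local arithmetic, including root finding, as exact. The products in Step 1 are needed to about $t\sqrt s$ binary places, which is far beyond ordinary working precision. We make no claim of stability in fixed precision. We also do not know whether $K$ can be reduced to a fixed power of $t/(\delta\eta)$ while $s$ remains polylogarithmic.
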